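\documentclass{llncs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\supp}{supp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Stab}{\textsc{stable}}
\newcommand{\Net}{\textsc{net}}
\title{A Dichotomy for Stability and Super-stability\\ in Two-Sided Matching with Local Agent Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Student-Project Allocation problem with Ties}, super-stable matchings can be found efficiently and they all assign the same students. In many similar models, deciding whether a stable matching exists is NP-complete. We locate the boundary. Each agent is described by a \emph{rule}, which says which sets of her options she is content to hold while declining which others; we require only that she remains content when there is less to decline. A \emph{model} is any collection of such rules that includes, on both sides, the ordinary agents with capacity one and a strict list. We prove that for every model the existence problem is either polynomial-time solvable or NP-complete, when rules are listed explicitly or given by efficient linear optimisation routines. There are six tractable cases: a stable matching always exists; deferred acceptance applies from one side or from the other; or the certificates of stability are closed under minimum, under maximum or under median. If the model allows one particular list with a tie of length two, under super-stability, then only the three closure conditions remain. For finitely many explicitly listed rules, these three conditions can be tested in polynomial time. In a model with this tie, a single instance in which a student of capacity one is assigned in some but not all stable matchings implies NP-completeness.
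\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \emph{Student-Project Allocation problem with lecturer preferences over Students} ({\sc spa-s}) \cite{AIM07}, students rank projects, lecturers rank students, and both projects and lecturers have capacities. If the rankings may contain ties, we obtain {\sc spa-st}. A matching is then \emph{super-stable} if it is stable however the ties are resolved, which is the appropriate requirement when a tie stands for missing information.

Olaosebikan and Manlove \cite{OM18} gave a linear-time algorithm that finds a super-stable matching in {\sc spa-st} whenever there is one. Their matching is student-optimal. They also established the \emph{Unpopular Projects Theorem} for this setting: in particular, neither the set of assigned students nor the load of any lecturer depends on the super-stable matching chosen. They needed a new algorithm because the natural reduction to the \emph{Hospitals/Residents problem with Ties} ({\sc hrt}) fails.

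This is a common situation in matching under preferences \cite{Man13}. Each new kind of agent calls for its own algorithm or its own hardness proof, yet the outcomes follow a pattern. Once a model has an instance without a stable matching, the existence problem usually turns out to be NP-complete. The exceptions, such as {\sc spa-st} under super-stability, tend to come with optimal or median matchings, and with a version of the Unpopular Projects Theorem.

We prove that this pattern is forced. To do so we must look beyond choice functions. Under super-stability, an agent with one place and two tied offers has \emph{no} satisfactory response. Under weak stability she has two. Her behaviour is therefore a relation between offers and responses, and we classify the models built from such relations.

\paragraph{\textbf{Related work.}}
Polynomial-time algorithms for super-stability are known for stable marriage \cite{Irv94}, {\sc hrt} \cite{IMS00}, {\sc spa-st} \cite{OM18} and matroid constraints \cite{Kam22}. Boundaries between easy and hard cases are known for several particular families of agents: classifications \cite{Hua10}, common quotas \cite{BFIM10}, lower quotas with closures \cite{BFIM10,BH20}, and intransitive preferences \cite{CJ18}. For the related problem of finding a cheapest stable matching, En and Faenza \cite{EF25} proved NP-hardness under substitutable choice functions.

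The closest work to ours concerns \emph{network stability}. Subramanian \cite{Sub94} expressed stable matchings as fixed points of networks of comparators in which values cannot be copied. For gates that are \emph{total functions}, the work of Mayr and Subramanian \cite{MS92} and Feder \cite{Fed95,Fed01} identifies the monotone, linear and nonexpansive gates as the tractable cases. We take from them the network viewpoint, the notion of nonexpansiveness and the role of medians. Our gates are relations, which may have no output or several outputs for a given input. For such gates nonexpansiveness no longer implies tractability, and further tractable classes appear. Schaefer's theorem \cite{Sch78} treats arbitrary relations but allows variables to be copied freely. The results on two occurrences per variable in \cite{Fed01,FF06} do not distinguish inputs from outputs within a relation.

\paragraph{\textbf{Our contribution.}}
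Our main result is Theorem~\ref{thm:main}. It applies to every model of two-sided matching that is specified by local rules (Definition~\ref{def:rule}) and allows ordinary agents on both sides. Under any of six conditions the existence problem is solvable in polynomial time, given explicit rules or optimisation routines for them. Otherwise it is NP-complete.

When a tie of length two is available under super-stability, tractability is equivalent to closure under minimum, maximum or median, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:super}). One linear programming algorithm handles all models with these closure properties. The properties imply a form of the Unpopular Projects Theorem (Theorem~\ref{thm:upt}), and for a finite explicit set of rules they can be checked in polynomial time (Theorem~\ref{thm:test}).

Section~\ref{sec:prelim} defines the models and translates them into networks. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:hard} proves hardness in all other cases. Section~\ref{sec:properties} derives the consequences for super-stability. Section~\ref{sec:conclusion} discusses the scope of the results and some open problems.

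\section{Preliminary definitions and results}
\label{sec:prelim}

\subsection{Formal definition of the problem}

An instance has a set of \emph{students}, a set of \emph{lecturers} and a finite set $E$ of \emph{options}. Each option joins one student to one lecturer, and several options may join the same two agents. We write $E_v$ for the set of options of agent $v$.

\begin{definition}[Rule]
\label{def:rule}
A \emph{rule} on a finite set $F$ is a non-empty family $R$ of pairs $(X,Y)$ of disjoint subsets of $F$, such that $(X,Y)\in R$ and $Y'\subseteq Y$ imply $(X,Y')\in R$.
\end{definition}

We read $(X,Y)\in R$ as saying that the agent is content to \emph{hold} $X$ while she \emph{declines} $Y$. Each agent $v$ has a rule $R_v$ on $E_v$. Capacities are part of the rule, and students as well as lecturers may hold several options.

\begin{definition}[Stability]
A \emph{certificate} is a labelling $c:E\to\{0,1,2\}$ such that
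\begin{enumerate}[(a)]
\item $(c^{-1}(1)\cap E_s,\;c^{-1}(0)\cap E_s)\in R_s$ for each student $s$;
\item $(c^{-1}(1)\cap E_l,\;c^{-1}(2)\cap E_l)\in R_l$ for each lecturer $l$.
\end{enumerate}
A set $M\subseteq E$ is a \emph{stable matching} if $M=c^{-1}(1)$ for some certificate $c$.
\end{definition}

Thus each option outside $M$ is declined by its student (label $0$) or by its lecturer (label $2$). An \emph{ordinary} agent has a strict list of her options. Her rule consists of $(\emptyset,\emptyset)$ and all pairs $(\{e\},Y)$ in which every member of $Y$ is worse than $e$. If all agents are ordinary, we recover the usual notion of stability.

A \emph{model} $\Gamma$ consists of a collection of student rules and a collection of lecturer rules. Each collection is closed under renaming options and contains all ordinary rules. The model is \emph{finite} if it has finitely many other rules, up to renaming. The problem $\Stab(\Gamma)$ asks whether a given instance, whose rules are assumed to come from $\Gamma$, has a stable matching.

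Our algorithms access a rule $R$ only through an \emph{optimisation routine}. Given rational weights $\alpha_e$ and $\beta_e$, this returns a pair $(X,Y)\in R$ that maximises $\sum_{e\in X}\alpha_e+\sum_{e\in Y}\beta_e$. \emph{We assume throughout that rules are represented so that this takes polynomial time.} The assumption holds for ordinary lists and for rules whose pairs are listed explicitly. In particular it holds for every finite model. The routine can also test membership in $R$, so $\Stab(\Gamma)$ is in NP.

\subsection{Ties and choice functions}
\label{sec:ties}

For an agent of capacity one whose list has ties, super-stability lets her decline the options that are strictly worse than the one she holds. Weak stability also lets her decline those tied with it. We denote by $R_{\rm tie}$ the super-stability rule of the list $e_1\;(e_2\;e_3)$, where the brackets indicate a tie.

In {\sc spa-st}, the options are the acceptable pairs $(s,p)$, and $(s,p)$ joins $s$ to the lecturer who offers $p$. Students have the super-stability rule just described. For a lecturer $l$, let $(X,Y)\in R_l$ if $X$ respects the capacities of $l$ and her projects, and for each $(s,p)\in Y$ at least one of the following holds:
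\begin{enumerate}[(i)]
\item $X$ fills $p$ with students whom $l$ strictly prefers to $s$;
\item $X$ fills $l$ with students whom $l$ strictly prefers to $s$.
\end{enumerate}
This is the negation of the lecturer's part of the blocking condition in \cite{OM18}. Hence the stable matchings for these rules are exactly the super-stable matchings of the {\sc spa-st} instance.

A \emph{choice function} $C$ assigns to each $Z\subseteq F$ a set $C(Z)\subseteq Z$. We always assume consistency, meaning that $C(Z)\subseteq Z'\subseteq Z$ implies $C(Z')=C(Z)$. The rule of $C$ is $R_C=\{(C(Z),Z\setminus C(Z)):Z\subseteq F\}$. We call $C$ \emph{substitutable} if $Z\setminus C(Z)$ is monotone in $Z$. An agent whose choice function is known only to lie in a non-empty set $\mathcal C$ has the rule $R_{\mathcal C}=\bigcap_{C\in\mathcal C}R_C$.

\subsection{The six conditions}

For a rule $R$ on $F$ and a set $Z\subseteq F$, let $R[Z]=\{Y\subseteq Z:(Z\setminus Y,Y)\in R\}$. These are the sets that the agent can decline when $Z$ is available. Below, ``least'' and ``greatest'' refer to inclusion.

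We call $R$ \emph{lower substitutable} if, whenever $Z'\subseteq Z$ and $R[Z]\neq\emptyset$, the families $R[Z']$ and $R[Z]$ have least members $Y'$ and $Y$, and $Y'\subseteq Y$. We call $R$ \emph{upper substitutable} if, whenever $Z'\supseteq Z$ and $R[Z]\neq\emptyset$, these families have greatest members $Y'$ and $Y$, and $Y'\supseteq Y$. For $R_C$, each property is equivalent to substitutability of $C$.

The conditions on a model $\Gamma$ are as follows.
\begin{description}
\item[(E)] Every instance has a stable matching.
\item[(S)] All lecturer rules are lower substitutable and all student rules are upper substitutable.
\item[(L)] All lecturer rules are upper substitutable and all student rules are lower substitutable.
\item[(Min)] In every instance, the optionwise minimum of two certificates is a certificate.
\item[(Max)] In every instance, the optionwise maximum of two certificates is a certificate.
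\item[(Med)] In every instance, the optionwise median of three certificates is a certificate.
\end{description}
We refer to the last three as the \emph{closure conditions}. Under (Min), a solvable instance has a least certificate. In it, a student holds or declines every option that she holds in any stable matching. So (Min) is a general form of student-optimality, and (Max) is the counterpart for lecturers.

\subsection{From instances to networks and back}

A \emph{gate} is a non-empty relation $G\subseteq\{0,1\}^a\times\{0,1\}^b$, with $a$ \emph{inputs} and $b$ \emph{outputs}, together called \emph{terminals}. We write $G(x)=\{y:(x,y)\in G\}$. The \emph{basic gates} are:
\begin{itemize}
\item the constants $0$ and $1$, which have one output and no input;
\item the \emph{sink}, which has one input and no output, and accepts both values;
\item the \emph{comparator}, which maps $(x,y)$ to $(x\wedge y,\,x\vee y)$.
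\end{itemize}

A \emph{network} consists of finitely many copies of gates and a set of \emph{wires}. A wire leads from an output, its \emph{tail}, to an input, its \emph{head}. Each terminal lies on at most one wire, and cycles are allowed. A \emph{solution} gives each terminal a value so that the ends of each wire agree and each gate receives one of its tuples. The network is \emph{closed} if every terminal lies on a wire, and we then regard a solution as a vector indexed by the wires. In general, the solutions induce a relation on the unused terminals. We call a network viewed in this way a \emph{gadget}. For a set $\G$ of gates, $\Net(\G)$ asks whether a closed network over $\G$ has a solution.

We identify sets with their incidence vectors. A rule $R$ on $F$ defines a gate with one input and one output for each $e\in F$. The pair $(X,Y)\in R$ contributes the tuple
\[
(X\cup Y,\;Y)\ \text{ for a lecturer},\qquad
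(F\setminus(X\cup Y),\;F\setminus Y)\ \text{ for a student}.
\]
Let $\G_\Gamma$ consist of the basic gates and the gates of the rules of $\Gamma$.

An ordinary lecturer has outputs $y_i=x_i\wedge(x_1\vee\dots\vee x_{i-1})$, where her options are numbered from best to worst. A chain of comparators that passes on the running disjunction computes these outputs. An ordinary student is computed by the complementary chain. Thus ordinary gates are gadgets over the basic gates.

A gate $G$ is \emph{ascending} if, whenever $x'\le x$ and $G(x)\ne\emptyset$, the sets $G(x')$ and $G(x)$ have least elements $f_G(x')\le f_G(x)$. It is \emph{descending} if complementing all its values makes it ascending. The basic gates have both properties. By inspection, (S) says that all gates of $\G_\Gamma$ are ascending, and (L) says that all are descending.

\begin{lemma}
\label{lem:translate}
\begin{enumerate}[(a)]
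\item Each instance of $\Stab(\Gamma)$ yields a closed network over $\G_\Gamma$ and a bijection between certificates and solutions.
\item Each closed network over $\G_\Gamma$ yields an instance of $\Stab(\Gamma)$ and a map from the certificates onto the solutions. In this instance no two options join the same agents, and ordinary lists have length at most three.
\end{enumerate}
Both constructions take polynomial time, and both maps commute with $\min$, $\max$ and $\med$.
\end{lemma}

\begin{proof}
(a) Take the gate of each agent. For each option $e$, add a wire $o_e$ from its student to its lecturer and a wire $r_e$ in the opposite direction. The labels $0,1,2$ correspond to $(o_e,r_e)=(0,0),(1,0),(1,1)$. Both bits are monotone in the label, so the correspondence commutes with the three operations.

(b) First replace each ordinary gate by its chain of comparators. Then replace each comparator by an ordinary lecturer with three options: on input $(x,y,1)$ her output is $(0,x\wedge y,x\vee y)$, and we send the first output to a sink. Finally, subdivide every wire with a \emph{relay}, which copies its input to its output. The solutions of the original network are the projections of those of the new one.

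For each wire $w$, create an ordinary lecturer $h_w$ with list $w^+\;w^-$. If $w$ leaves a constant $0$, omit $w^+$. The table below gives the remaining ordinary agents. In it, $u$ and $w$ denote the relevant incoming and outgoing wires, and $a$ and $b$ are new options for each $e$. For each gate of a rule $R$ we also create one agent with rule $R$, who owns the options $e$.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Gate & Students' lists & Lecturer's list\\
\hline
constant $1$ & $w^+$ & \\
sink & $u^-$ & \\
relay & $u^-\;w^+$ & \\
lecturer rule, for each $e\in F$ & $u^-\;e\;w^+$ & \\
student rule, for each $e\in F$ & $u^-\;a$ \ and \ $b\;w^+$ & $a\;e\;b$\\
\hline
\end{tabular}
\end{center}

Let $c$ be a certificate with matching $M$. An ordinary agent cannot decline her first choice. Hence either $w^-\in M$, or $h_w$ holds $w^+$ and declines $w^-$. So $z_w=c(w^-)-1$ is a bit, and it equals $1$ exactly when $w^+\in M$. For the same reason, the student who lists $w^+$ holds it exactly when she holds nothing better. This shows that $z$ satisfies the constants, sinks and relays.

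Consider an option $e$ of a lecturer rule. There are three possibilities.
\begin{itemize}
\item The student holds $u^-$. Then $(z_u,z_w)=(0,0)$.
\item She holds $e$. Then $(z_u,z_w)=(1,0)$.
\item She holds $w^+$. Then $(z_u,z_w)=(1,1)$, and the lecturer with rule $R$ declines $e$.
\end{itemize}
Consider next an option $e$ of a student rule. The auxiliary lecturer holds some option, since $b$ is a first choice. She holds $a$ exactly when $z_u=1$. Again there are three possibilities.
\begin{itemize}
\item She holds $a$. Then $(z_u,z_w)=(1,1)$.
\item She holds $e$. Then $(z_u,z_w)=(0,1)$.
\item She holds $b$. Then $(z_u,z_w)=(0,0)$, and the student with rule $R$ declines $e$.
\end{itemize}
In both situations, let $X$ be the set of options in the second case and $Y$ the set in the third. The agent with rule $R$ holds $X$ and declines a superset of $Y$. Thus $(X,Y)\in R$, and $z$ satisfies her gate.

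Conversely, a solution $z$ selects one of the listed cases for each $e$, and so determines a matching. Label each option $e$ in a third case as declined by the agent with rule $R$. Every other unmatched option belongs to an auxiliary ordinary agent who holds something better, and we let that agent decline it. The result is a certificate that maps to $z$. The map $c\mapsto z$ clearly commutes with the three operations.
\qed\end{proof}

Consequently (E) holds if and only if every closed network over $\G_\Gamma$ has a solution. Similarly, a closure condition holds if and only if the solution set of every closed network is closed under the corresponding operation.

We will repeatedly build networks with prescribed solutions. Suppose that each gate in a finite collection carries a list of $k$ of its tuples. The \emph{pattern} of a terminal is the vector of its $k$ values.

\begin{lemma}
\label{lem:wire}
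If each pattern occurs on equally many inputs and outputs, then the gates can be wired into a closed network in which, for each $i\le k$, the $i$th tuples form a solution.
\end{lemma}

\begin{proof}
Join outputs to inputs by a bijection that preserves patterns.
\qed\end{proof}

\section{Algorithms for the tractable models}
\label{sec:alg}

\subsection{Definitions relating to the algorithms}

By Lemma~\ref{lem:translate}(a), it suffices to solve a closed network $N$. Let $W$ be its set of wires. For a gate $g$ of $N$, let $G_g$ be its relation. For $p\in\mathbb R^W$, let $p|_g$ be the vector of values at the terminals of $g$. The optimisation routine of a rule lets us maximise any linear function over its gate. By using large weights, we can do so with any chosen terminals fixed, or detect that no tuple has those values.

A \emph{fractional solution} of $N$ consists of a vector $p\in[0,1]^W$ and, for each gate $g$, a probability distribution $\mu_g$ on $G_g$ with mean $p|_g$. Every solution is a fractional solution. The vectors $p$ that occur form the polytope
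\[
P(N)=\{p\in[0,1]^W:\ p|_g\in\operatorname{conv}(G_g)\text{ for every gate }g\}.
\]
Let $i$ and $j$ be terminals of $g$, not necessarily distinct, and let $a,b\in\{0,1\}$. We call $(g,i,j,a,b)$ \emph{possible} if, in some fractional solution, $\supp\mu_g$ contains a tuple $t$ with $t_i=a$ and $t_j=b$.

\subsection{Description of the algorithms}

Under (S) we use Algorithm {\sf Ascend}, which is deferred acceptance in the form of a monotone iteration (cf.~\cite{Fle03}). It starts with $z=0$. If the current input $x$ of some gate $G$ has $G(x)=\emptyset$, it reports that there is no solution. Otherwise every gate simultaneously replaces its output by $f_G(x)$. This is repeated until $z$ does not change, and $z$ is then returned. Under (L) we apply the same algorithm to the complemented network.

Under a closure condition, with operation $\varphi\in\{\min,\max,\med\}$, we use Algorithm {\sf Round}. The individual gates need not be closed under $\varphi$. Indeed, the comparator is closed under none of the three operations. The linear program serves to discard the tuples that cause this failure.

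\begin{algorithm}[ht]
\caption{Algorithm {\sf Round}}
\begin{algorithmic}[1]
\Require a closed network $N$ and an operation $\varphi\in\{\min,\max,\med\}$
\If{$P(N)=\emptyset$} \Return ``no solution'' \EndIf
\State choose a rational point $p\in P(N)$
\If{$\varphi=\min$} \Return $\lfloor p\rfloor$ \EndIf
\If{$\varphi=\max$} \Return $\lceil p\rceil$ \EndIf
\State $\Phi\gets$ the empty formula, with one variable for each wire
\ForAll{$(g,i,j,a,b)$ that are not possible}
\State add to $\Phi$ the clause forbidding the values $a,b$ on the wires at $i,j$
\EndFor
\State \Return a satisfying assignment of $\Phi$, or ``no solution'' if there is none
\end{algorithmic}
\end{algorithm}

\subsection{Example algorithm execution}

We use an instance from \cite{BH20}. With indices modulo $3$, student $s_i$ has the list $a_i\;b_i$. Lecturer $l_i$ owns $a_i$ and $b_{i-1}$, and offers a project that needs exactly two students. She accepts both options if both are available, and neither otherwise. This model satisfies (Med), by Proposition~\ref{prop:choice} below.

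In a fractional solution, the wire $o_{a_i}$ always has value $1$. Hence every supported tuple of $l_i$ has $r_{b_{i-1}}=0$ and $r_{a_i}=1-o_{b_{i-1}}$. It follows that every supported tuple of $s_i$ has $o_{b_i}=r_{a_i}$. The polytope is a single point, at which each $o_{b_i}$ equals $\frac12$. The formula $\Phi$ forces $o_{b_i}\ne o_{b_{i-1}}$ around a cycle of length three, so the algorithm reports that there is no solution.

\subsection{Correctness of the algorithms}

\begin{lemma}
\label{lem:ascend}
If all gates are ascending, Algorithm {\sf Ascend} is correct and runs in polynomial time.
\end{lemma}

\begin{proof}
Let $f$ be the partial map that the algorithm iterates. It is monotone, so the iterates from $0$ increase, and there are at most $|W|+1$ rounds. A fixed point of $f$ is a solution. Suppose that $z^*$ is a solution and $z\le z^*$. Then $f(z)$ is defined and $f(z)\le f(z^*)\le z^*$. By induction, the algorithm does not report failure. To compute $f_G(x)$, we fix the inputs and minimise the sum of the outputs.
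\qed\end{proof}

The next lemma turns closure of the solution sets into closure within each gate. It realises a fractional solution on a cover of the network, an idea familiar from the study of iterative decoding \cite{KV03}.

\begin{lemma}
\label{lem:lift}
Suppose that the solution set of every closed network over $\G$ is closed under $\varphi$. Let $(p,\mu)$ be a rational fractional solution of such a network $N$. Then for each gate $g$ of $N$ there is a set $H_g$, closed under $\varphi$, with $\supp\mu_g\subseteq H_g\subseteq G_g$.
\end{lemma}

\begin{proof}
Let $\supp\mu_g=\{t^1,\dots,t^k\}$, and let $n$ be a common denominator of all the probabilities. For each gate $h$ of $N$ and each list $(s^1,\dots,s^k)$ of its tuples, take $n^k\prod_i\mu_h(s^i)$ copies of $h$ carrying that list.

Let $w$ be a wire of $N$, and let $\pi$ be a pattern with $m$ ones. Exactly $n^kp_w^m(1-p_w)^{k-m}$ copies of the tail of $w$ have pattern $\pi$, and the same holds for its head. So Lemma~\ref{lem:wire} gives a closed network $N'$ with $k$ prescribed solutions. Some copy of $g$ carries the list $(t^1,\dots,t^k)$. Let $H_g$ be the projection of the set of all solutions of $N'$ onto this copy. It lies between $\supp\mu_g$ and $G_g$. It is closed under $\varphi$ because the solution set of $N'$ is.
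\qed\end{proof}

The network $N'$ may be very large, but the algorithm never constructs it.

\begin{lemma}
\label{lem:round}
If $\Gamma$ satisfies the closure condition for $\varphi$, then Algorithm {\sf Round} is correct on closed networks over $\G_\Gamma$ and runs in polynomial time.
\end{lemma}

\begin{proof}
If $P(N)$ is empty, there is no solution. Otherwise the rational point $p$ extends to a rational fractional solution $(p,\mu)$. For every gate $g$, the vector $\lfloor p\rfloor|_g$ is the minimum of all tuples in $\supp\mu_g$. If $\varphi=\min$, it lies in $H_g\subseteq G_g$ by Lemma~\ref{lem:lift}. The case $\varphi=\max$ is symmetric.

Let $\varphi=\med$. Every solution satisfies $\Phi$, because it is a fractional solution. Conversely, suppose that $z$ satisfies $\Phi$. Choose a rational witness for each possible quintuple, and let $\mu$ be the average of these fractional solutions. Take $H_g$ from Lemma~\ref{lem:lift}. On any two terminals, $z|_g$ agrees with some member of $H_g$.

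We finish with the standard argument for majority operations \cite{BP75}. Suppose that such agreement holds for all sets of $k\ge2$ terminals, and consider a set of $k+1$ terminals. Omit each of three distinct terminals in turn to obtain three members of $H_g$. Their median agrees with $z|_g$ on the whole set. By induction $z|_g\in H_g$, so $z$ is a solution.

For the running time, we use the theorem that linear optimisation and separation are polynomial-time equivalent for rational polytopes of polynomially bounded facet complexity \cite[Theorem 6.4.9]{GLS88}. We can therefore separate over each $0/1$ polytope $\operatorname{conv}(G_g)$. Hence we can separate and optimise over $P(N)$.

To decide whether $(g,i,j,a,b)$ is possible, append to each tuple of $G_g$ the indicator of the event $(t_i,t_j)=(a,b)$. We can optimise over the extended relation by trying the at most four values of $(t_i,t_j)$. Now maximise the new coordinate over the correspondingly extended polytope. The quintuple is possible exactly when the maximum is positive. There are polynomially many quintuples, and $\Phi$ is an instance of {\sc 2-sat}.
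\qed\end{proof}

\section{Hardness of the remaining models}
\label{sec:hard}

In this section $\G$ is any set of gates that contains the basic gates, and all gadgets are over $\G$. A \emph{$b$-test} is a gadget with one input and no output that has a solution exactly when its input is $b$. A \emph{source} is a gadget with no input and at least one solution. Complementing all values preserves the basic gates, up to the order of the comparator's outputs. Each lemma therefore has a dual version.

We first obtain a test from any unsolvable network. The argument then divides according to whether one or both kinds of test exist.

\subsection{Obtaining and using one test}

\begin{lemma}
\label{lem:test}
If some closed network has no solution, then there is a $0$-test or a $1$-test.
\end{lemma}

\begin{proof}
Cut each wire $w$ of the network. If $z$ is the value at its tail, feed $(z\wedge u_w)\vee v_w$ to its head, where $u_w$ and $v_w$ are new inputs. This takes two comparators and two sinks. The resulting gadget has no solution when $u=1$ and $v=0$. It has a solution when $u=0$ and $v$ supplies each gate with the input part of one of its tuples. Pass from one setting to the other by changing one bit at a time. Solvability changes at some step. Fixing all the other bits at that step by constants gives a test.
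\qed\end{proof}

\begin{lemma}
\label{lem:choice}
If there is a $0$-test and a source whose set of output vectors has no least element, then $\Net(\G)$ is NP-hard.
\end{lemma}

\begin{proof}
Let $A$ be the set of output vectors, and let $J_0$ be the set of coordinates that are not identically $1$ on $A$. Every member of $A$ has a $1$ in $J_0$, as otherwise it would be least. Choose a minimal $J\subseteq J_0$ with this property. Then $|J|\ge2$, and for each $j\in J$ some member of $A$ has its only $1$ within $J$ at $j$. Keep two outputs in $J$, attach $0$-tests to the rest of $J$, and attach sinks to all other outputs. We obtain a source $Q$ that can output $01$ and $10$, but not $00$.

We reduce from {\sc 3-sat}. For each pair of complementary literal occurrences, take a copy of $Q$ and allot one output to each of the two occurrences. For each occurrence, compute the disjunction of the outputs allotted to it (or $0$ if there are none), and call this its \emph{mark}. For each clause, feed the conjunction of its three marks to a $0$-test. No value is used twice, so basic gates suffice for these computations.

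In a solution, each clause has an occurrence with mark $0$, and no two such occurrences are complementary. Hence the formula is satisfiable. Conversely, given a satisfying assignment, let each copy of $Q$ send $1$ to its false occurrence and $0$ to its true one. All true occurrences then have mark $0$, and every test is passed.
\qed\end{proof}

\begin{lemma}
\label{lem:onetest}
Suppose that there is a $0$-test but no $1$-test. Then every gate of $\G$ is ascending, or $\Net(\G)$ is NP-hard.
\end{lemma}

\begin{proof}
Let $G\in\G$ and $D=\{x:G(x)\ne\emptyset\}$. If $D$ is not closed downwards, there are vectors $x'<x$ that differ in one coordinate, with $x\in D$ and $x'\notin D$. Fixing the other inputs and attaching sinks to the outputs gives a $1$-test, a contradiction.

For $x\in D$, the gate with constant input $x$ is a source. By Lemma~\ref{lem:choice}, we may assume that $G(x)$ has a least element $f(x)$. Suppose that $f$ is not monotone. Since $D$ is closed downwards, there are $x'<x$ in $D$ that differ in one coordinate, and an output $j$, with $f_j(x')=1$ and $f_j(x)=0$. Fix the other inputs, attach a $0$-test to $j$, and attach sinks to the other outputs. Every member of $G(x')$ fails the test, while $f(x)$ passes it. This is again a $1$-test, a contradiction.
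\qed\end{proof}

\subsection{Both tests and an expansive gate}

Let $d$ denote Hamming distance. For tuples $t=(x,y)$ and $t'=(x',y')$ of a gate, put
\[
q(t,t')=d(x,x')-d(y,y').
\]
The gate is \emph{nonexpansive} if $q(t,t')\ge0$ for all $t,t'$, and \emph{expansive} otherwise. We use the same terms for gadgets. The basic gates are nonexpansive.

\begin{lemma}
\label{lem:free}
If $\G$ has an expansive gate, then there is a source with a single output that can take both values.
\end{lemma}

\begin{proof}
Suppose that $d(y,y')>d(x,x')$. Take two copies of the gate, carrying the lists $(t,t')$ and $(t',t)$. Each of the patterns $01$ and $10$ occurs on $d(x,x')$ inputs and on $d(y,y')$ outputs. Join each input with one of these patterns to a distinct output with the same pattern. Feed the remaining inputs with the appropriate constants. Some output with pattern $01$ is left over. Keep it, and attach sinks to the other unused outputs. The first tuples form a solution and so do the second tuples.
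\qed\end{proof}

\begin{lemma}
\label{lem:expansive}
If both tests exist and $\G$ has an expansive gate, then $\Net(\G)$ is NP-hard.
\end{lemma}

\begin{proof}
Take four sources from Lemma~\ref{lem:free}, with outputs $x_1,\dots,x_4$. Apply one comparator to $x_1,x_2$ and another to $x_3,x_4$. Feed $(x_1\wedge x_2)\vee(x_3\wedge x_4)$ to a $1$-test. The two remaining outputs are $x_1\vee x_2$ and $x_3\vee x_4$. They can be $10$ or $01$, but not $00$, so Lemma~\ref{lem:choice} applies.
\qed\end{proof}

\subsection{Both tests and only nonexpansive gates}

In this case no gadget can duplicate a value, so a variable cannot be distributed to its clauses in the usual way. We will instead lead a single wire through many comparators, and use a fractional solution to show that none of them alters its value. The tool is the following counting argument. It is analogous to complementary slackness for fractional stable marriages \cite{RRV93}.

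\begin{lemma}
\label{lem:tight}
Consider a network whose gates are all nonexpansive.
\begin{enumerate}[(a)]
\item The gadget that it defines is nonexpansive.
\item Suppose that the network is closed, $z$ is a solution and $(p,\mu)$ is a fractional solution. Then $q(t,z|_g)=0$ for each gate $g$ and each $t\in\supp\mu_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), sum $q$ over the gates for two solutions. The contributions from the two ends of each wire cancel, leaving the value of $q$ on the unused terminals.

For (b), consider $\sum_g\sum_t\mu_g(t)\,q(t,z|_g)$. A wire $w$ contributes $|p_w-z_w|$ at its head and $-|p_w-z_w|$ at its tail. The sum is therefore zero, and all its terms are non-negative.
\qed\end{proof}

\begin{lemma}
\label{lem:components}
Suppose that both tests exist and all gates are nonexpansive. Suppose also that for each $\varphi\in\{\min,\max,\med\}$, some closed network has a solution set that is not closed under $\varphi$. Then there are closed networks $V$ and $K$ with the following properties.
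\begin{enumerate}[(a)]
\item On two particular wires of $V$, the solutions take exactly the values $01$ and $10$.
\item $K$ has distinct wires $w_1,w_2,w_3$ and literals $\lambda_i\in\{w_i,\neg w_i\}$ such that every solution satisfies $\lambda_1\vee\lambda_2\vee\lambda_3$. For each $i$, some solution makes $\lambda_i$ true and the other two literals false.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a clause on the wires of a closed network \emph{prime} if all solutions satisfy it, and this is not so for any proper subclause. The solution set is exactly the set of vectors that satisfy all prime clauses. For each literal of a prime clause, some solution makes it the only true literal of that clause.

We can force a wire to have value $b$ by cutting it, attaching a $b$-test to its tail and feeding the constant $b$ to its head. Thus we may select some literals of a prime clause and force the others to be false. The selected literals form a prime clause of the resulting network.

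Clauses with at most two literals are preserved by $\med$. So some network has a prime clause with at least three literals, and selecting three of them gives $K$.

Clauses with at most one positive literal are preserved by $\min$. So some prime clause has two positive literals. Selecting them gives a network with two wires on which $01$ and $10$ occur but $00$ does not. Cut these wires, and regard their heads as inputs and their tails as outputs. The resulting gadget $A$ is nonexpansive by Lemma~\ref{lem:tight}(a), so it is a partial function on $\{0,1\}^2$. It fixes $01$ and $10$, and does not fix $00$. Dually, the failure for $\max$ gives a nonexpansive gadget $B$ that fixes $01$ and $10$, and does not fix $11$.

If $A$ or $B$ is defined at $00$ or $11$, its value there is within distance one of both $01$ and $10$. That value is therefore $00$ or $11$. This leaves two cases.
\begin{enumerate}[(i)]
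\item Both $A$ and $B$ are restrictions of the identity. Then $A(00)$ and $B(11)$ are undefined. Join the outputs of each to the corresponding inputs of the other. This gives $V$.
\item One of them maps $(b,b)$ to $(1-b,1-b)$ for some bit $b$. Fix its second input to $b$ and attach a sink to its first output. Since $(1-b,b)$ is a fixed point, the remaining output is the negation of the remaining input. A cycle of two such gadgets gives $V$.\qed
\end{enumerate}
\end{proof}

\begin{lemma}
\label{lem:nonexpansive}
Under the hypotheses of Lemma~\ref{lem:components}, $\Net(\G)$ is NP-hard.
\end{lemma}

\begin{proof}
We reduce from {\sc 3-sat}. For each variable $x$, take a copy of $V$ and call its two wires $u_x$ and $u_{\neg x}$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take a copy of $K$. We want $\lambda_i$ to imply $\ell_i$. This amounts to the requirement
\begin{equation}
\label{eq:req}
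w_i\le u_{\ell_i}\ \text{ if }\lambda_i=w_i,
\qquad\qquad
u_{\neg\ell_i}\le w_i\ \text{ if }\lambda_i=\neg w_i.
\end{equation}
For each requirement $a\le b$, route the wires $a$ and $b$ through a new comparator. Its conjunction continues $a$ and its disjunction continues $b$. A wire that occurs in several requirements passes through their comparators one after another. A comparator leaves both values unchanged unless its input is $(1,0)$. Call the resulting closed network $N$.

Suppose that the formula has a satisfying assignment. Set the copies of $V$ accordingly. In each clause pick a true literal $\ell_i$, and choose a solution of its copy of $K$ in which only $\lambda_i$ is true. All requirements hold, so this gives a solution of $N$.

For the converse, we first show that $N$ has a suitable fractional solution, whatever the formula is. In each copy of $V$, mix two solutions with values $01$ and $10$ equally. In each copy of $K$, mix the three solutions from Lemma~\ref{lem:components}(b) equally. Each wire $u_\ell$ then has mean $\frac12$. The wire $w_i$ has mean $\frac13$ if $\lambda_i=w_i$, and mean $\frac23$ otherwise. So every requirement $a\le b$ in \eqref{eq:req} has $p_b-p_a=\frac16$. Give its comparator the inputs $(1,1)$, $(0,1)$ and $(0,0)$ with probabilities $p_a$, $\frac16$ and $1-p_b$ respectively. The means are unchanged across the comparator, so we have a fractional solution.

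Now let $z$ be any solution of $N$. The comparator tuples with inputs $(1,0)$ and $(0,1)$ have the same output, so $q=2$ for this pair. The second tuple is in the support at every new comparator. By Lemma~\ref{lem:tight}(b), none of these comparators has input $(1,0)$ in $z$. Hence all segments of each original wire have the same value. It follows that $z$ gives a solution of every copy of $V$ and $K$, and that \eqref{eq:req} holds. Each clause has a true $\lambda_i$, so the values of the wires $u_x$ satisfy the formula.
\qed\end{proof}

The preceding lemmas combine to give the dichotomy.

\begin{theorem}
\label{thm:main}
Let $\Gamma$ be a model whose rules are listed explicitly or given with polynomial-time optimisation routines.
\begin{enumerate}
\item If $\Gamma$ satisfies (E), (S), (L), (Min), (Max) or (Med), then $\Stab(\Gamma)$ is solvable in polynomial time. In the last five cases, a stable matching can also be found in polynomial time if one exists.
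\item Otherwise $\Stab(\Gamma)$ is NP-complete. It remains so for some finite submodel of $\Gamma$, even if no two options join the same agents and all ordinary lists have length at most three.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (E) the answer is always yes. The rest of part 1 follows from Lemmas~\ref{lem:translate}, \ref{lem:ascend} and~\ref{lem:round}.

Suppose that all six conditions fail, and let $\G=\G_\Gamma$. Since (E) fails, Lemma~\ref{lem:test} gives a test. If only $0$-tests exist, then $\Net(\G)$ is NP-hard by Lemma~\ref{lem:onetest} and the failure of (S). If only $1$-tests exist, we use the dual lemma and the failure of (L). If both exist, then Lemma~\ref{lem:expansive} or Lemma~\ref{lem:nonexpansive} applies. Each reduction uses a fixed finite collection of gadgets. Lemma~\ref{lem:translate}(b) converts its output into an instance of the required form.
\qed\end{proof}

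\section{Properties of models under super-stability}
\label{sec:properties}

\subsection{One tie leaves only the closure conditions}

\begin{theorem}
\label{thm:super}
Let $\Gamma$ be as in Theorem~\ref{thm:main}, and suppose that it contains $R_{\rm tie}$ on at least one side. Then $\Stab(\Gamma)$ is solvable in polynomial time if $\Gamma$ satisfies (Min), (Max) or (Med), and is NP-complete otherwise.
\end{theorem}

\begin{proof}
The family $R_{\rm tie}[\{e_2,e_3\}]$ is empty, whereas $R_{\rm tie}[\emptyset]$ and $R_{\rm tie}[\{e_1,e_2,e_3\}]$ are not. So the rule is neither lower nor upper substitutable, and (S) and (L) fail. Its gate has an input with no output. Feeding it this input from constants and attaching sinks gives an unsolvable closed network, so (E) fails. Now apply Theorem~\ref{thm:main}.
\qed\end{proof}

The closure conditions refer to infinitely many instances, but they have a finite test.

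\begin{theorem}
\label{thm:test}
Given a finite model with its non-ordinary rules listed explicitly, we can decide each of (Min), (Max) and (Med) in polynomial time.
\end{theorem}

\begin{proof}
Let $\varphi$ be the operation and $k\in\{2,3\}$ its number of arguments. Ordinary gates are gadgets over the basic gates, so we need only consider the basic gates and those of the listed rules. For each such gate $G$ and each list $T\in G^k$, define a vector $\delta(G,T)$ indexed by $\{0,1\}^k$. Its entry at $\pi$ is the number of inputs with pattern $\pi$ minus the number of outputs with pattern $\pi$. We claim that the closure condition fails if and only if the system
\[
\sum_{G,T}\xi_{G,T}\,\delta(G,T)=0,\qquad
\sum_{G,T:\ \varphi(T)\notin G}\xi_{G,T}\ge1,\qquad \xi\ge0
\]
is feasible. This is a linear program of polynomial size.

Suppose that a closed network has $k$ solutions whose image under $\varphi$ is not a solution. Let $\xi_{G,T}$ count the copies of $G$ at which these solutions give the list $T$. Then $\xi$ satisfies the system. Conversely, a feasible system has an integer solution, by scaling. Take $\xi_{G,T}$ copies of $G$ carrying $T$, and apply Lemma~\ref{lem:wire}. The image under $\varphi$ of the $k$ resulting solutions violates some gate.
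\qed\end{proof}

\subsection{The Unpopular Projects Theorem}

\begin{theorem}
\label{thm:upt}
Suppose that $\Gamma$ satisfies a closure condition. Then all gates of $\G_\Gamma$ are nonexpansive, and the following holds in every instance:
\begin{enumerate}
\item the number of options that an agent holds has the same parity in all stable matchings; in particular, the same agents of capacity one are assigned in all of them;
\item under (Min) or (Max), each agent holds the same number of options in all stable matchings.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that some gate is expansive. Feed two sources from Lemma~\ref{lem:free} into a comparator, and attach sinks to its outputs. The comparator can take the tuples $(00,00)$, $(01,01)$ and $(10,01)$. The minimum of the last two and the median of all three both equal $(00,01)$. The maximum of the last two is $(11,01)$. Neither is a tuple of the comparator, so all three closure conditions fail, a contradiction.

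Now let $c$ and $c'$ be certificates with matchings $M$ and $M'$. By Lemma~\ref{lem:tight}(b), the corresponding solutions have $q=0$ at each agent $v$. At a lecturer, an option contributes $1$ to $q$ if its two labels are $0$ and $1$, contributes $-1$ if they are $1$ and $2$, and contributes $0$ otherwise. At a student the signs are reversed. So the options of the first two kinds are equally numerous at $v$. Together they form $(M\triangle M')\cap E_v$, which proves part 1.

If $c\le c'$, these two kinds are $(M'\setminus M)\cap E_v$ and $(M\setminus M')\cap E_v$. Hence $|M\cap E_v|=|M'\cap E_v|$. For part 2, compare any two certificates with their minimum or their maximum.
\qed\end{proof}

\begin{corollary}
\label{cor:upt}
Let $\Gamma$ be as in Theorem~\ref{thm:main}. Suppose that, in some instance, an agent of capacity one is assigned in one stable matching and unassigned in another. Then the following problems are NP-complete:
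\begin{enumerate}[(a)]
\item the existence problem for $\Gamma$ with $R_{\rm tie}$ added on either side;
\item given an instance of $\Stab(\Gamma)$ and a set of ordinary students and lecturers, deciding whether some stable matching assigns all of them.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upt}, no model containing $\Gamma$ satisfies a closure condition. Part (a) follows from Theorem~\ref{thm:super}. For (b), add the rule $\{(\{e\},\emptyset)\}$ on $\{e\}$ to both sides. It describes an ordinary agent with one option who must be assigned. It is not lower substitutable, so (S) and (L) fail. Its gate has an input with no output, so (E) fails. Theorem~\ref{thm:main} now applies.
\qed\end{proof}

The hardness of maximum weakly stable matching \cite{MIIMM02} is the best-known result of the kind in (b). The corollary shows that the problem in (b) is hard in every model in which the set of assigned agents of capacity one can vary.

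\subsection{Particular models}

Call a choice function \emph{nonexpansive} if adding one option to $Z$ changes $Z\setminus C(Z)$ by at most one element. Equivalently, its gate is nonexpansive. For a substitutable function, this is the \emph{law of aggregate demand}: $|C(Z)|$ is monotone in $Z$. The following proposition applies Feder's median argument \cite{Fed95} to uncertain choice functions.

\begin{proposition}
\label{prop:choice}
Suppose that each rule of $\Gamma$ is $R_{\mathcal C}$ for a set $\mathcal C$ of nonexpansive choice functions. Then (Med) holds. If these functions are also substitutable, then (Min) and (Max) hold.
\end{proposition}

\begin{proof}
Select one choice function for each agent. The solutions of the network in Lemma~\ref{lem:translate}(a) are then the fixed points of a map $f$ on $\{0,1\}^W$ that does not increase Hamming distance. The median of three vectors is the unique minimiser of the sum of the distances to them. Hence the median of three fixed points is fixed.

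If $f$ is also monotone and $a,b$ are fixed, then $f(a\wedge b)\le a\wedge b\le a$ and $d(f(a\wedge b),a)\le d(a\wedge b,a)$. So $a\wedge b$ is fixed, and dually so is $a\vee b$. The certificates of the original instance are those common to all selections, and closure is preserved by intersection.
\qed\end{proof}

\paragraph{\textbf{Student-project allocation.}}
The capacity constraints of a {\sc spa-st} lecturer define a laminar matroid on her options. Greedy choice in a matroid is substitutable and obeys the law of aggregate demand \cite{Fle03}. Her rule is $R_{\mathcal C}$, where $\mathcal C$ contains the greedy functions of all strict orders of her options that refine her ranking. Indeed, an option is spanned by the earlier members of $X$ in every such order exactly when it is spanned by the strictly better members. Hence all three closure conditions hold.

Her rule also has an optimisation routine. Try each threshold rank $\theta$ for the lecturer, including $\infty$. For each project $p$, try each load $n_p$ and each threshold $\theta_p$, where $\theta_p$ may be finite only if $n_p$ fills $p$. Among the options of $p$ with rank at most $\min(\theta,\theta_p)$, hold the $n_p$ with the largest $\alpha_e$, discarding the trial if there are too few. Among the options of larger rank, decline those with $\beta_e>0$. Combine the projects by dynamic programming on the total load. This load must respect the lecturer's capacity, and must equal it if $\theta$ is finite. Thus Theorem~\ref{thm:super} includes the polynomial-time solvability of {\sc spa-st}, though not the linear bound of \cite{OM18}.

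The next corollary shows that two natural extensions of this lecturer are always hard.

\begin{corollary}
\begin{enumerate}[(a)]
\item Let $C$ be any substitutable choice function that violates the law of aggregate demand. The existence problem is NP-complete for ordinary agents together with lecturers of rule $R_C$ and students of rule $R_{\rm tie}$.
\item Let $\mathcal F$ be any non-empty family of feasible subsets of a finite set that is closed under subsets and is not a matroid. For some strict ranking, the existence problem is NP-complete for ordinary agents together with lecturers who choose greedily subject to $\mathcal F$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) the gate of $C$ is expansive, so Theorems~\ref{thm:super} and~\ref{thm:upt} apply.

For (b), the local form of the matroid exchange axiom \cite[Theorem 39.1]{Sch03} gives a set $A$ and distinct $a,b,c\notin A$ with the following property. The sets $A\cup\{a\}$ and $A\cup\{b,c\}$ are feasible, while $A\cup\{a,b\}$ and $A\cup\{a,c\}$ are not. Rank $A$ first, followed by $b,a,c$. From $A\cup\{a,c\}$ the lecturer declines $\{c\}$. When $b$ is added, she declines $\{a\}$. Her gate is therefore expansive and not monotone, which rules out the closure conditions, (S) and (L). With the other inputs fixed, output $c$ is the negation of input $b$. Joining these two terminals and attaching sinks gives an unsolvable network, so (E) fails too.
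\qed\end{proof}

\paragraph{\textbf{Project closures.}}
Consider a lecturer with a single project that closes if it has fewer than $\ell$ applicants, and otherwise takes the best applicants up to a capacity of at least $\ell$. Her choice function is nonexpansive for $\ell=2$. For $\ell\ge3$ and at least $\ell$ options, it is neither nonexpansive nor substitutable. Theorem~\ref{thm:main} thus accounts for the boundary between lower quotas two and three found in \cite{BFIM10,BH20}.

\paragraph{\textbf{Intransitive preferences.}}
Condition (Min) can hold without the other two closure conditions. Let all agents have capacity one and an asymmetric relation ``beats'' on their options. An agent may decline the options beaten by the one she holds. Assume that the students' relations are transitive. Cseh and Juhos \cite{CJ18} gave a polynomial-time algorithm for this form of super-stability.

Consider two pairs $(\{a\},Y)$ and $(\{b\},Y')$ of such a rule, with $a\ne b$. By asymmetry, at most one of $b\in Y$ and $a\in Y'$ holds. We have $q=0$ if one holds and $q=2$ otherwise. Pairs with the same held set have $q=0$, and $q=1$ if exactly one of the held sets is empty. So the gates are nonexpansive, and two certificates have $q=0$ at each agent. If the agent holds the same set in both, their minimum is valid for her. Otherwise we may assume that $b\in Y$. The minimum gives $(\{b\},Y\cap Y')$ at a lecturer, which is valid. It gives $(\{a\},Y\cup Y')$ at a student, which is valid by transitivity. Hence (Min) holds.

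Now take a lecturer with options $e_1,\dots,e_4$, where $e_i$ beats $e_j$ exactly when $i<j$ and $(i,j)\ne(2,4)$. Let her gate carry the tuples of
\[
(\{e_1\},\{e_2,e_3,e_4\}),\qquad(\{e_2\},\{e_3\}),\qquad(\{e_3\},\{e_4\}).
\]
Join her outputs $e_2,e_3,e_4$ to her inputs $e_1,e_2,e_4$ respectively. Feed $1$ to input $e_3$ and attach a sink to output $e_1$. All three tuples are solutions. Their median and the maximum of the last two both correspond to $(\{e_2\},\{e_3,e_4\})$, which is not in her rule. So (Max) and (Med) fail.

\section{Discussion and concluding remarks}
\label{sec:conclusion}

We have classified the existence problem for all two-sided models that are given by local rules and include the ordinary agents. For super-stability, the classification explains why efficient algorithms and structural theorems have been found together. Once $R_{\rm tie}$ is allowed, closure under minimum, maximum or median yields an algorithm, and without one of these properties the problem is NP-complete.

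The theorem concerns which agents are allowed. It does not address restrictions on how they are connected, such as planarity or a common master list. It also assumes that each unmatched option is accounted for by one side declining it. Strong stability with ties on both sides is not defined in this way, because an option can fail to block when both agents are merely indifferent.

We close with three questions.
\begin{enumerate}
\item Is (E) decidable for finite models? The other five conditions are, and (E) is not needed when $R_{\rm tie}$ is present.
\item If (E) is the only condition that holds, how hard can it be to \emph{find} a stable matching?
\item Is there a similar dichotomy for rules that distinguish between strictly and weakly declining an option, so that strong stability is included?
\end{enumerate}

\end{document}
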